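\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[prop]{Definition}
\newtheorem{assume}[prop]{Assumption}
\newtheorem{rem}[prop]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rad}{r_{\mathrm{LICQ},W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\eig}{eig}

\begin{document}

\title[LICQ Radii by Orthogonal Projection]
{LICQ Radii of Finite Constraint Systems by Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The LICQ radius of a constraint system at a feasible point is the size of the
smallest perturbation that keeps the point feasible and makes the active
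gradients linearly dependent. Hatano found an explicit formula for this radius
when the constraints lie in a Hilbert space. The known proofs pass to a space
of jets, compute its quotient norm, and solve a low-rank approximation problem.

We prove the same formula without these three steps. Once the active
constraints and a unit vector of dependence coefficients are fixed, failure of
LICQ is described by orthonormal linear equations, and the cost of satisfying
them is the norm of their residual. The argument also gives the nearest
degenerate formulations and extends to function spaces in which values and
gradients cannot be prescribed freely.
\end{abstract}

\maketitle

\section{Introduction}

The constraints of an optimization model seldom stay fixed while the model is
in use. Coefficients are re-estimated and requirements are revised, so it is
useful to know how large a change a regularity condition can survive. For the
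linear independence constraint qualification (LICQ), two effects compete. A
perturbation can bring active gradients closer to dependence, and it can
activate an inequality that had slack.

Hatano~\cite{HatanoA,HatanoB} measured both effects by the pointwise LICQ
radius and expressed it as a minimum over subsets of the inequalities. The
purpose of this paper is to give a simpler proof of that formula.

The idea is already visible for two affine inequalities
\[
  a_1+\xi_1^\top y\le0,\qquad a_2+\xi_2^\top y\le0\qquad(y\in\R^2),
\]
with the Euclidean norm on their six coefficients. Fix a unit vector
$\lambda\in\R^2$. Both inequalities are active at the origin, with gradients
related by $\lambda$, exactly when
\[
  a_1=0,\qquad a_2=0,\qquad \lambda_1\xi_1+\lambda_2\xi_2=0.
\]
These are four linear equations with orthonormal rows. The squared distance to
their solution space is therefore the squared residual
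\[
  a_1^2+a_2^2+\|\lambda_1\xi_1+\lambda_2\xi_2\|^2,
\]
and minimizing over $\lambda$ produces a smallest singular value. The same
computation works in a general Hilbert space of functions once the value and
derivative functionals have been orthonormalized, with the value taken first.

\subsection*{Contributions}

\begin{itemize}
\item We prove Hatano's radius formula under its original hypotheses
(Theorem~\ref{thm:radius}). The proof is one application of the projection
formula for an orthonormal family (Proposition~\ref{prop:projection}).

\item We read off all nearest formulations at which LICQ fails
(Corollary~\ref{cor:nearest}).

\item We show that surjectivity of the first-order evaluation map can be
dropped if one inverse is replaced by a pseudoinverse
(Theorem~\ref{thm:general}).
\end{itemize}

\subsection*{Organization of the paper}

Section~\ref{sec:related} compares the argument with earlier ones.
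Section~\ref{sec:prelim} recalls the setting and performs the
orthonormalization. Section~\ref{sec:explicit} proves the radius formula.
Section~\ref{sec:further} collects consequences and extensions, none of which
is needed for that proof.

\section{Related Works}\label{sec:related}

\subsection{Existing proofs of the radius formula}

The formulation space, the radius and the formula are all due to Hatano, whose
paper exists in two versions. The formula is Theorem~6.4 of~\cite{HatanoA} and
Theorem~5.5 of~\cite{HatanoB}. Both proofs follow the same plan. The shorter
one, in~\cite{HatanoB}, has the following steps.

\begin{enumerate}
\item A metric space of jet formulations is built, and a lifting lemma shows
that the radius can be computed there (Lemma~4.2 and Proposition~4.3).

\item The quotient norm on jets is found by minimum-norm interpolation and
block inversion of a Gram matrix (Lemma~4.5 and Proposition~4.6).

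\item A weighted form of the Eckart--Young theorem~\cite{EckartYoung} is proved
by a lower estimate and a matching rank-one perturbation (Lemma~5.2).

\item These results are combined for each subset of the inequalities, and the
best subset is selected (Proposition~5.4 and Theorem~5.5).
\end{enumerate}

Our proof stays in the function space, so nothing has to be lifted and
step~(1) disappears. Step~(2) is replaced by an orthonormalization. Step~(3) is
not needed, because we only measure distances to linear subspaces. The
activation cost, the gradient cost and the optimal perturbation all come from
the same projection.

We retain from~\cite{HatanoB} the selection of a subset in step~(4), the
Gram-matrix description of the constants, and the observation that the failure
set is invariant under relabelling. A unit null vector also appears there, in
the proof of the matrix lemma of step~(3).

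\subsection{Distances to ill-posedness and matrix nearness}

Formulas of the same shape are known for homogeneous polynomials with the
Bombieri--Weyl norm. Building on Shub and Smale~\cite{ShubSmale}, Cucker,
Krick, Malajovich and Wschebor~\cite[Proposition~3.1]{CKMW} show that the
squared distance to the systems with a multiple zero at a given point is a
squared residual plus a squared singular value. Their proof uses an explicit
perturbation and the Eckart--Young theorem. B\"urgisser, Cucker and
Lairez~\cite[Section~4]{BCL} relate conditioning to the distance to
ill-posedness for systems that also contain inequalities.

Writing a degenerate set as a union of linear subspaces is an established
device. Raffalli~\cite[Section~3]{Raffalli} applies it to the real
discriminant. In matrix nearness problems, one fixes a kernel vector, solves a
linear least-squares problem, and then optimizes the vector; see Usevich and
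Markovsky~\cite{UsevichMarkovsky} and Gnazzo, Noferini, Nyman and
Poloni~\cite{GNNP}. We borrow this device. What we add is its application
directly to the constraint functions, where the activation equations and the
dependence equations form a single orthonormal system.

\section{Mathematical preliminaries and the LICQ radius}\label{sec:prelim}

\subsection{Basic notation and facts}

Vectors in $\R^m$ carry the Euclidean norm, $\delta_i$ is the $i$th standard
basis vector, and $\eig_{\min}$ is the least eigenvalue of a symmetric matrix.
Besides the Riesz representation theorem, we use two textbook facts.

\begin{itemize}
\item Let $b_1,\dots,b_N$ be orthonormal in a Hilbert space and let
$L=\{b_1,\dots,b_N\}^\perp$. The unique point of $L$ nearest to $f$ is
$f-\sum_l\ip{f}{b_l}b_l$, and
\begin{equation}\label{eq:projection}
  \dist(f,L)^2=\sum_{l=1}^N\ip{f}{b_l}^2 .
\end{equation}

\item For $Y\in\R^{m\times n}$ with $m\ge1$,
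\begin{equation}\label{eq:rayleigh}
  \min_{\|\lambda\|=1}\|Y^\top\lambda\|^2
  =\eig_{\min}(YY^\top)
  =\begin{cases}
     \sigma_{\min}(Y)^2,& m\le n,\\
     0,& m>n.
   \end{cases}
\end{equation}
\end{itemize}

\subsection{Formulation spaces and the LICQ radius}

Fix a bounded Lipschitz domain $\Omega\subset\R^n$ and a point $x\in\Omega$.
The following hypotheses are those of~\cite{HatanoA,HatanoB}.

\begin{assume}\label{as:W}
\leavevmode
\begin{enumerate}
\item $W$ is a real Hilbert space of functions, continuously embedded in
$C^1(\overline\Omega)$.
\item The map $E_x\colon W\to\R^{1+n}$, $w\mapsto(w(x),\nabla w(x))$, is onto.
\end{enumerate}
\end{assume}

For integers $p,q\ge0$, give $W^{p+q}$ the inner product
$\ip{u}{u'}=\sum_i\ip{u_i}{u'_i}_W$. A tuple $u\in W^{p+q}$ stands for the
constraints $u_i=0$ $(i\le p)$ and $u_i\le0$ $(i>p)$. It is \emph{feasible at
$x$} if these hold at $x$. It then \emph{fails LICQ at $x$} if the family
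$(\nabla u_i(x))_{i:\,u_i(x)=0}$ is linearly dependent. Put
\[
  \mathcal B=\{u\in W^{p+q}\mid
     u\text{ is feasible at $x$ and fails LICQ at $x$}\}.
\]

The group $\Gamma=S_p\times S_q$ permutes constraints of the same type. A
\emph{formulation} is an orbit $[f]$, and the space
$\mathcal C_{p,q}=W^{p+q}/\Gamma$ of formulations carries the matching distance
\[
  d_{p,q}([f],[u])=\min_{\gamma\in\Gamma}\|f-\gamma u\|.
\]

\begin{dfn}
The \emph{LICQ radius} of a formulation $P=[f]$ feasible at $x$ is
\[
  \rad^{p,q}(P,x)=\inf_{u\in\mathcal B}d_{p,q}(P,[u]),
  \qquad \inf\varnothing=+\infty .
\]
\end{dfn}

Since $\gamma\mathcal B=\mathcal B$ for every $\gamma\in\Gamma$, the minimum
over $\gamma$ is absorbed by the infimum:
\begin{equation}\label{eq:labelled}
  \rad^{p,q}(P,x)=\dist(f,\mathcal B).
\end{equation}

\subsection{Orthonormalizing values and gradients}

Let $k_0,\dots,k_n\in W$ be the Riesz representers defined by
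$\ip{w}{k_0}=w(x)$ and $\ip{w}{k_j}=\partial_jw(x)$. They are linearly
independent because $E_x$ is onto. For $1\le j,l\le n$, set
\begin{equation}\label{eq:constants}
\begin{aligned}
  \mu_x&=\|k_0\|^{-2}, &\qquad (v_x)_j&=-\mu_x\ip{k_j}{k_0},\\
  \tilde k_j&=k_j+(v_x)_j\,k_0, & (C_x)_{jl}&=\ip{\tilde k_j}{\tilde k_l}.
\end{aligned}
\end{equation}
The $\tilde k_j$ are orthogonal to $k_0$. They are also linearly independent,
so their Gram matrix $C_x$ is positive definite. Hence
\[
  e_0=\sqrt{\mu_x}\,k_0,\qquad
  e_j=\sum_{l=1}^n(C_x^{-1/2})_{jl}\,\tilde k_l\quad(1\le j\le n)
\]
are orthonormal, and every $w\in W$ satisfies
\begin{equation}\label{eq:coordinates}
  \ip{w}{e_0}=\sqrt{\mu_x}\,w(x),\qquad
  \bigl(\ip{w}{e_j}\bigr)_{j=1}^n
   =C_x^{-1/2}\bigl(\nabla w(x)+w(x)v_x\bigr).
\end{equation}

\begin{rem}
The constants \eqref{eq:constants} are those of~\cite{HatanoB}.
In~\cite{HatanoA} they are defined instead by writing
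$\min\{\|w\|^2\mid E_xw=(a,\xi)\}$ in the form
\[
  \mu_xa^2+(\xi+av_x)^\top C_x^{-1}(\xi+av_x),
\]
which determines them uniquely. The two definitions agree. By
\eqref{eq:coordinates}, prescribing $E_xw$ amounts to prescribing the
coefficients $\ip{w}{e_0},\dots,\ip{w}{e_n}$. The minimum is then the sum of
their squares, which is the displayed expression.
\end{rem}

\section{The explicit formula for LICQ radii}\label{sec:explicit}

From now on, $P=[f]\in\mathcal C_{p,q}$ is feasible at $x$, and
$f=(h_1,\dots,h_p,g_1,\dots,g_q)$. We first recall the quantities in Hatano's
formula.

\begin{dfn}\label{def:theta}
Call $I\subseteq\{1,\dots,q\}$ \emph{admissible} if $p+|I|\ge1$, and put
$\hat I=\{1,\dots,p\}\cup\{p+i\mid i\in I\}$. Let $s_I=(-g_i(x))_{i\in I}$, and
let $M_I$ be the matrix with rows
\[
  \bigl(\nabla f_i(x)+f_i(x)v_x\bigr)^\top,\qquad i\in\hat I .
\]
Define
\[
  \Delta_I=
  \begin{cases}
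    \sigma_{\min}(M_IC_x^{-1/2}),& p+|I|\le n,\\
    0,& p+|I|>n,
  \end{cases}
  \qquad
  \Theta_I(P,x)=\bigl(\mu_x\|s_I\|^2+\Delta_I^2\bigr)^{1/2}.
\]
\end{dfn}

As $h_1,\dots,h_p$ vanish at $x$, the matrix $M_I$ is the one written
$A_I-\bar s_Iv_x^\top$ in~\cite{HatanoA,HatanoB}.

\begin{dfn}
For an admissible $I$ and a unit vector $\lambda\in\R^{\hat I}$, let
\[
  L_{I,\lambda}=\Bigl\{u\in W^{p+q}\Bigm|
     u_i(x)=0\ \ (i\in\hat I),\quad
     \sum_{i\in\hat I}\lambda_i\nabla u_i(x)=0\Bigr\}.
\]
Write $f^{I,\lambda}$ for the orthogonal projection of $f$ onto this closed
subspace.
\end{dfn}

\begin{prop}\label{prop:projection}
The tuple $f^{I,\lambda}$ belongs to $\mathcal B$, and
\begin{equation}\label{eq:residual}
  \dist(f,L_{I,\lambda})^2
  =\mu_x\|s_I\|^2+\|C_x^{-1/2}M_I^\top\lambda\|^2 .
\end{equation}
\end{prop}

\begin{proof}
Extend $\lambda$ by zeros to $\R^{p+q}$. For $a\in\R^{p+q}$ and $w\in W$, write
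$a\otimes w=(a_1w,\dots,a_{p+q}w)$, so that
$\ip{u}{a\otimes w}=\ip{\sum_ia_iu_i}{w}$. Since $e_0,\dots,e_n$ are
orthonormal and $\|\lambda\|=1$, the tuples
\begin{equation}\label{eq:family}
  \delta_i\otimes e_0\quad(i\in\hat I),\qquad
  \lambda\otimes e_j\quad(1\le j\le n)
\end{equation}
are orthonormal. By \eqref{eq:coordinates}, their inner products with a tuple
$u$ are the numbers $\sqrt{\mu_x}\,u_i(x)$ for $i\in\hat I$, followed by the
entries of
\[
  C_x^{-1/2}\sum_{i\in\hat I}\lambda_i\bigl(\nabla u_i(x)+u_i(x)v_x\bigr).
\]
These all vanish exactly when $u\in L_{I,\lambda}$. Thus $L_{I,\lambda}$ is the
orthogonal complement of \eqref{eq:family}, and \eqref{eq:projection} gives
\eqref{eq:residual}.

The tuples \eqref{eq:family} have zero components outside $\hat I$, so
$f^{I,\lambda}$ agrees there with the feasible tuple $f$. Its components in
$\hat I$ vanish at $x$ and have dependent gradients. Hence
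$f^{I,\lambda}\in\mathcal B$.
\end{proof}

\begin{thm}[Hatano's LICQ radius formula]\label{thm:radius}
Under Assumption~\ref{as:W}, every $P\in\mathcal C_{p,q}$ feasible at $x$
satisfies
\[
  \rad^{p,q}(P,x)
  =\min_{\substack{I\subseteq\{1,\dots,q\}\\ p+|I|\ge1}}\Theta_I(P,x),
\]
where an empty minimum is $+\infty$.
\end{thm}

\begin{proof}
If $p=q=0$, both sides are $+\infty$. Otherwise, each $u\in\mathcal B$ lies in
some $L_{I,\lambda}$: take for $I$ its active inequalities and for $\lambda$ a
normalized linear relation among its active gradients. Conversely, the point of
each $L_{I,\lambda}$ nearest to $f$ lies in $\mathcal B$, by
Proposition~\ref{prop:projection}. Together with \eqref{eq:labelled}, this
gives
\begin{equation}\label{eq:union}
  \rad^{p,q}(P,x)=\inf_{I,\lambda}\dist(f,L_{I,\lambda}).
\end{equation}
For fixed $I$, the minimum over $\lambda$ is $\Theta_I(P,x)$, by
\eqref{eq:residual} and \eqref{eq:rayleigh} with $Y=M_IC_x^{-1/2}$.
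\end{proof}

\section{Further formulas for LICQ radii}\label{sec:further}

\subsection{Nearest formulations}

\begin{cor}\label{cor:nearest}
The points of $\mathcal B$ nearest to $f$ are exactly the tuples
$f^{I,\lambda}$ for which $(I,\lambda)$ attains the infimum in
\eqref{eq:union}. They agree with $f$ outside $\hat I$, and
\[
  f^{I,\lambda}_i
  =f_i-\mu_xf_i(x)\,k_0
   -\lambda_i\sum_{j=1}^n\bigl(C_x^{-1}M_I^\top\lambda\bigr)_j\,\tilde k_j
  \qquad(i\in\hat I).
\]
\end{cor}

\begin{proof}
A minimizing pair gives a nearest point by Proposition~\ref{prop:projection}
and \eqref{eq:union}. Conversely, a nearest point $u$ lies in some
$L_{I,\lambda}$, and
\[
  \|f-u\|\ge\dist(f,L_{I,\lambda})\ge\dist(f,\mathcal B)=\|f-u\|.
\]
So the pair is minimizing and $u=f^{I,\lambda}$. The stated expression results
from subtracting from $f$ its components along \eqref{eq:family}.
\end{proof}

\subsection{Evaluation maps that are not surjective}

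Assumption~\ref{as:W}(2) excludes some natural spaces. For instance,
homogeneous polynomials of degree $d$ satisfy $x^\top\nabla w(x)=d\,w(x)$, so
$E_x$ is never onto for them. In our proof, such a relation only shortens the
orthonormal family.

\begin{thm}\label{thm:general}
Suppose only that Assumption~\ref{as:W}(1) holds. Define $\mu_x$, $v_x$ and
$C_x$ by \eqref{eq:constants}, with $\mu_x=0$ if $k_0=0$, and let $C_x^+$ be
the Moore--Penrose inverse of $C_x$. Then every $P\in\mathcal C_{p,q}$ feasible
at $x$ satisfies
\[
  \rad^{p,q}(P,x)^2
  =\min_{\substack{I\subseteq\{1,\dots,q\}\\ p+|I|\ge1}}
   \Bigl\{\mu_x\|s_I\|^2+\eig_{\min}\bigl(M_IC_x^+M_I^\top\bigr)\Bigr\}.
\]
\end{thm}

\begin{proof}
Let $\rho$ be the rank of $C_x$, which is the dimension of the span of the
$\tilde k_l$. Write $C_x=UDU^\top$, where $U\in\R^{n\times\rho}$ has
orthonormal columns and $D$ is diagonal and positive definite. Then
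$R=D^{-1/2}U^\top$ satisfies $RC_xR^\top=\mathrm{Id}_\rho$ and
$R^\top R=C_x^+$. Hence the vectors $e_j=\sum_lR_{jl}\tilde k_l$,
$1\le j\le\rho$, form an orthonormal basis of that span, and
\eqref{eq:coordinates} holds with $R$ in place of $C_x^{-1/2}$.

A function $w$ with $w(x)=0$ is orthogonal to $e_1,\dots,e_\rho$ exactly when
it is orthogonal to all the $\tilde k_l$, that is, when $\nabla w(x)=0$. So
$L_{I,\lambda}$ is again the orthogonal complement of the orthonormal family
\eqref{eq:family}, now with $j\le\rho$. (If $k_0=0$, every function in $W$
vanishes at $x$, and we omit the tuples $\delta_i\otimes e_0$.) As in
Proposition~\ref{prop:projection}, we get $f^{I,\lambda}\in\mathcal B$ and
\[
  \dist(f,L_{I,\lambda})^2
  =\mu_x\|s_I\|^2+\lambda^\top M_IC_x^+M_I^\top\lambda .
\]
Therefore \eqref{eq:union} still holds, and minimizing over $\lambda$ and $I$
completes the proof.
\end{proof}

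\begin{thebibliography}{9}

\bibitem{BCL}
P.~B\"urgisser, F.~Cucker and P.~Lairez,
\emph{Computing the homology of basic semialgebraic sets in weak exponential
time}, J. ACM \textbf{66} (2018), no.~1, Article~5.

\bibitem{CKMW}
F.~Cucker, T.~Krick, G.~Malajovich and M.~Wschebor,
\emph{A numerical algorithm for zero counting. II: Distance to ill-posedness
and smoothed analysis}, J. Fixed Point Theory Appl. \textbf{6} (2009),
285--294; arXiv:0909.4101.

\bibitem{EckartYoung}
C.~Eckart and G.~Young,
\emph{The approximation of one matrix by another of lower rank},
Psychometrika \textbf{1} (1936), 211--218.

\bibitem{GNNP}
M.~Gnazzo, V.~Noferini, L.~Nyman and F.~Poloni,
\emph{Riemann-Oracle: A general-purpose Riemannian optimizer to solve nearness
problems in matrix theory}, arXiv:2407.03957 (2024).

\bibitem{HatanoA}
K.~Hatano,
\emph{Distances on finite constraint systems and LICQ radii in nonlinear
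programming}, arXiv preprint, October 2026.

\bibitem{HatanoB}
K.~Hatano,
\emph{Distances on constraint systems and linear independence constraint
qualification radii}, arXiv:2610.09991 (2026); another version
of~\cite{HatanoA}.

\bibitem{Raffalli}
C.~Raffalli,
\emph{Distance to the discriminant}, arXiv:1404.7253 (2014).

\bibitem{ShubSmale}
M.~Shub and S.~Smale,
\emph{Complexity of B\'ezout's theorem I: Geometric aspects},
J. Amer. Math. Soc. \textbf{6} (1993), 459--501.

\bibitem{UsevichMarkovsky}
K.~Usevich and I.~Markovsky,
\emph{Variable projection for affinely structured low-rank approximation in
weighted $2$-norms}, J. Comput. Appl. Math. \textbf{272} (2014), 430--448.

\end{thebibliography}

\end{document}
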